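\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{First Moments Are Optimal for Spectral Confounder Detection in Standardized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spectral methods for detecting a hidden confounder of a target $Y$ and $n$ predictors. These methods compare the spectral measure induced by the regression vector with the tracial measure of the predictors. In applications they are run after all variables have been scaled to unit variance, a step that their theory does not cover. We determine what they can achieve after this step. The first moment test of Liu and Chan remains valid, whereas comparing the two measures through any non-affine function produces false alarms. Our main result is a matching lower bound. Whenever the first moment misses a confounder, no test based on the two spectral measures can guarantee power above its level, if the noise covariance may be altered in $o(n)$ directions and the scalar parameters by $o(1)$. This holds even when every eigenvalue and every weight is known exactly. For each limiting noise spectrum we deduce an exact threshold on the length of the confounder's loading vector. Above it the first moment always detects the confounder. At or below it no spectral test does so for all noise covariances with that spectrum.
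\end{abstract}

\section{Introduction}
Regression coefficients describe the causal effect of predictors $X_n=(x_1,\dots,x_n)^T$ on a target $Y$ only if hidden common causes can be ruled out. Janzing and Sch\"olkopf \cite{js17} showed that in high dimensions such a cause leaves a trace in second order statistics. Their model is
\begin{align}
X_n&=bZ+E_n,\label{eq:X}\\
Y&=a^TX_n+cZ+F,\label{eq:Y}
\end{align}
where $Z,E_n,F$ are independent, the scalar confounder $Z$ has variance $1$, and $F$ has variance $\sigma^2$. The covariance of the predictors and the regression vector are
\begin{equation}
\Sigma_{X_n}=\Sigma_{E_n}+bb^T,\qquad \tilde a=a+c\,\Sigma_{X_n}^{-1}b.
\end{equation}
If $a$ has a uniformly random direction, it spreads its weight evenly over the eigenvalues of $\Sigma_{X_n}$. The vector $\Sigma_{X_n}^{-1}b$ usually does not. The method of \cite{js17} fits the whole pattern of weights. Liu and Chan \cite{lc} simplified it to a comparison of first moments. Their paper leaves two points unresolved.
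\begin{enumerate}
\item The first moment has a blind spot. At one critical value of $\|b\|$ their statistic tends to zero although a confounder is present. One would expect higher moments, or the full pattern, to repair this.
\item Real predictors come in different units, so the experiments in \cite{lc} first scale each variable to unit variance. Remark 6 of \cite{lc} warns that this may break the independence assumption. Indeed, the scaled causal vector no longer has a uniform direction.
\end{enumerate}
How much better than the first moment can a spectral method be on standardized data? We show that it cannot be better at all, in the following sense.
\begin{enumerate}
\item In causal cases the first moments still coincide after standardization (Theorem \ref{thm:valid}). No other moment identity survives, even if the variances differ by a factor arbitrarily close to $1$. Theorem \ref{thm:range} describes exactly which pairs of limiting measures causal models produce.
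\item In confounding cases there is again one critical radius. Away from it the first moment test is consistent. At it, every spectral test fails on some model that is asymptotically the same as the given one (Theorem \ref{thm:main}).
\item If only the limiting noise spectrum is prescribed, the single blind radius of \cite{lc} becomes an interval, and this interval is blind for all spectral tests. Theorem \ref{thm:threshold} gives its endpoint.
\end{enumerate}
The second claim does not follow from the first, because measures with equal weak limits may still differ in their outliers, fluctuations or individual weights. We therefore prove closeness in total variation of the laws of the complete spectral data. We begin with the earlier work.

\section{Related work}
We write $\tau_n=\frac1n\tr$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $\diag(A)$ is the diagonal part of $A$.

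\begin{definition}[Spectral measures \cite{js17}]
Let $A=\sum_i\lambda_iu_iu_i^T$ be symmetric with orthonormal eigenvectors $u_i$. Its tracial measure and the measure induced by a vector $\phi$ are
\[
\mu_A^\tau=\frac1n\sum_i\delta_{\lambda_i},\qquad \mu_{A,\phi}=\sum_i\langle\phi,u_i\rangle^2\delta_{\lambda_i}.
\]
The moments of a measure are denoted by $M_j(\mu)=\int s^j\,d\mu(s)$.
\end{definition}

For unscaled data, \cite{js17} proves that $\mu_{\Sigma_{X_n},a}/\|a\|^2$ and $\mu^\tau_{\Sigma_{X_n}}$ have the same weak limit. Equality of their first moments is a special case of the trace condition \cite{jhs}. Liu and Chan \cite{lc} computed the limiting difference of the first moments under confounding. For a limiting noise spectrum $\mu$ it vanishes when $\|b\|^2$ equals
\begin{equation}\label{eq:LC}
\theta_{\rm LC}(\mu)=\frac{M_1(\mu)M_{-2}(\mu)-M_{-1}(\mu)}{M_{-1}(\mu)^2}.
\end{equation}
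A later paper \cite{js18} allows many confounders. It gives a test based on the moment of order $-1$ and a likelihood estimator of confounding strength, which Rendsburg et al.\ \cite{rend} correct for finite samples. At the population level, all of these procedures are functions of the two spectral measures. Recent methods based on nonlinear regression \cite{chen} or on fourth order cumulants \cite{nath} use other information and are outside our scope.

Both \cite{lc} and \cite{js18} standardize real data before applying their methods. We are not aware of an analysis of this step. The closest negative result is \eqref{eq:LC}, which concerns one statistic on unscaled data.

Our lower bound follows Le Cam's method of comparing two mixtures. Lemma \ref{lem:proj} is a Gaussian version of a known fact of integral geometry, namely that ellipsoids are generalized intersection bodies \cite{gz}. Formulas for the mean of a random projection, similar to the one in Step 2 of Lemma \ref{lem:imit}, appear in \cite{dllm}. Lemma \ref{lem:decoy} uses the observation of \cite{js18} that many sources with Gaussian coefficients yield a Gaussian regression vector. We prove the versions that we need.

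\section{Spectral tests on standardized data}
A \emph{model} is a tuple $(\Sigma_{E_n},r_a,r_b,c,\sigma)$. As in \cite{js17,lc}, the vectors $a$ and $b$ in \eqref{eq:X} and \eqref{eq:Y} are drawn independently and uniformly from the spheres of radii $r_a$ and $r_b$. Probabilities refer to this draw. The tester receives exact population quantities.

\begin{definition}[Standardized quantities]
Let $S=\diag(\Sigma_{X_n})$. The correlation matrix, the standardized regression vector and the first moment deviation are
\[
R=S^{-1/2}\Sigma_{X_n}S^{-1/2},\qquad \alpha=\frac{S^{1/2}\tilde a}{\sqrt{\Var Y}},\qquad \D_n=|\alpha^T(R-I)\alpha|.
\]
\end{definition}
Since $\tau_n(R)=1$, we have $\D_n=|M_1(\mu_{R,\alpha})-\|\alpha\|^2M_1(\mu^\tau_R)|$. This is the statistic of \cite{lc}, evaluated on standardized variables.

\begin{definition}[Spectral test]
A spectral test is a sequence of measurable functions $T_n$ of the pair $(\mu_R^\tau,\mu_{R,\alpha})$ with values in $[0,1]$. The value is the probability of reporting a confounder. The first moment test reports a confounder when $\D_n>n^{-1/4}$.
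\end{definition}
No continuity is required of $T_n$. It will be convenient to scale by the residual variance $\omega$ in place of $\Var Y$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:xi}
\omega=\Var Y-\tilde a^T\Sigma_{X_n}\tilde a=\sigma^2+\frac{c^2}{1+b^T\Sigma_{E_n}^{-1}b}.
\end{equation}
Put $\xi=S^{1/2}\tilde a/\sqrt\omega$. Then $\alpha=\xi/\sqrt{1+\xi^TR\xi}$. We may therefore write $T_n(R,\xi)$, and $T_n(O^TRO,O^T\xi)=T_n(R,\xi)$ for orthogonal $O$.

\begin{definition}[Regular sequences and level]
A sequence of models, indexed by $n$, is regular if the eigenvalues of $\Sigma_{E_n}$ stay in a compact subset of $(0,\infty)$ and the four scalars converge, with positive limits for $r_a$ and $\sigma$. It is causal if $c\,r_b=0$ for every $n$, and confounded if $c\,r_b$ has a nonzero limit. A test has level $\eta$ if $\limsup\E T_n\le\eta$ along every regular causal sequence.
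\end{definition}

Throughout, $g$ denotes an $N(0,I_n/n)$ vector. We write $\TV$ for the total variation distance between laws. We use the Efron--Stein inequality \cite{blm} and the following known facts.

\begin{lemma}[Standard tools]\label{lem:tools}\leavevmode
\begin{enumerate}
\item[(a)] For symmetric $B$, the form $g^TBg$ has mean $\tau_n(B)$ and variance $2\|B\|_F^2/n^2$.
\item[(b)] Let $B$ be symmetric and let $P$ be an orthogonal projection with $\tr(PB)=0$. The range of $P$ has an orthonormal basis of vectors $u$ with $u^TBu=0$. In particular, every symmetric matrix is orthogonally similar to one with constant diagonal.
\item[(c)] For positive definite $H$ and $H'$, we have $\TV(N(0,H),N(0,H'))\le\frac32\|H^{-1}\|\,\|H'-H\|_F$.
\item[(d)] Let the columns of $G$ be $m\le n$ independent copies of $g$. Then $\Pr(\|G\|>2+t)\le e^{-nt^2/2}$ for $t>0$. For smooth $f$, we have $\Var f(G)\le\frac1n\E\|\nabla f(G)\|_F^2$.
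\end{enumerate}
\end{lemma}
Part (b) is a case of the Schur--Horn theorem \cite{horn}. Part (c) follows from Theorem 1.1 of \cite{dmr}. Part (d) consists of the norm bound in \cite{ds} and the Gaussian Poincar\'e inequality \cite{blm}. We first apply these tools to causal models.

\section{Standardized spectral measures in causal cases}
\begin{theorem}[First moment coincidence after standardization]\label{thm:valid}
In a causal model, conditionally on $\Sigma_{X_n}$, every $\gamma>0$ satisfies
\[
\Pr\big(\D_n>\gamma\|\alpha\|^2\big)\le 8\Big(1+\frac{\|R\|}{\gamma^2}\Big)\frac{\tr(S^2)}{(\tr S)^2}.
\]
Along a regular causal sequence $\D_n=O_P(n^{-1/2})$, so the first moment test has level $0$.
\end{theorem}
\begin{proof}
Write $a=r_ag/\|g\|$, and let $s_i$ be the diagonal entries of $S$. Then
\[
\frac{\D_n}{\|\alpha\|^2}=\frac{|g^T(\Sigma_{X_n}-S)g|}{g^TSg}.
\]
The matrix $\Sigma_{X_n}-S$ has trace zero, and
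\[
\|\Sigma_{X_n}-S\|_F^2=\sum_{i\ne j}s_is_jR_{ij}^2\le\sum_is_i^2(R^2)_{ii}\le\|R\|\tr(S^2).
\]
If the ratio exceeds $\gamma$, either its denominator is below $\tau_n(S)/2$ or its numerator is above $\gamma\tau_n(S)/2$. Lemma \ref{lem:tools}(a) and Chebyshev's inequality give the bound. For the last claim, note that $\alpha^TR\alpha\le1$, so $\|\alpha\|^2\le\|R^{-1}\|$.
\end{proof}

Apart from the first moment, the only restriction on the limits comes from the spread of the original variances.

\begin{theorem}[All causal limits]\label{thm:range}
Let $\mu,\nu$ be probability measures with compact support in $(0,\infty)$, and let $\kappa\ge1$. The following are equivalent.
\begin{enumerate}
\item Some regular causal sequence with $\max_is_i\le\kappa\min_is_i$ satisfies $\mu_R^\tau\to\mu$ and $\mu_{R,\alpha}/\|\alpha\|^2\to\nu$ weakly in probability.
\item $M_1(\mu)=M_1(\nu)=1$, and $t\mu\le\nu\le\kappa t\mu$ for some $t>0$.
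\end{enumerate}
\end{theorem}
\begin{proof}
Along a regular causal sequence, Lemma \ref{lem:tools}(a) gives, for continuous $f$,
\[
\frac{\alpha^Tf(R)\alpha}{\|\alpha\|^2}=\frac{\tr(Sf(R))}{\tr S}+O_P(n^{-1/2}).
\]
So the normalized induced measure has the same limit as $\nu_n=\sum_is_i\mu_{R,e_i}/\tr S$, where the $e_i$ are the coordinate vectors. Also $\mu_R^\tau=\frac1n\sum_i\mu_{R,e_i}$, and each $\mu_{R,e_i}$ has first moment $R_{ii}=1$.

Assume the first statement. With $t_n=\min_is_i/\tau_n(S)\in[1/\kappa,1]$ we have $t_n\mu^\tau_R\le\nu_n\le\kappa t_n\mu^\tau_R$. Passing to a convergent subsequence gives the second statement.

Assume the second statement. Any probability measure of mean $1$ with compact support in $(0,\infty)$ is a limit of spectra of uniformly well conditioned correlation matrices. To see this, take as eigenvalues the averages of its quantile function over equal intervals, and apply Lemma \ref{lem:tools}(b). This settles the case $\nu=\mu$. Otherwise $t<1<\kappa t$. Put
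\[
\mu_1=\frac{\nu-t\mu}{1-t},\qquad \mu_0=\frac{\kappa t\mu-\nu}{\kappa t-1},\qquad w=\frac{1-t}{(\kappa-1)t}\in(0,1).
\]
Both $\mu_0$ and $\mu_1$ are probability measures of mean $1$, and
\[
w\mu_1+(1-w)\mu_0=\mu,\qquad \kappa w\mu_1+(1-w)\mu_0=\nu/t.
\]
Take correlation matrices $R_1,R_0$ of sizes $\lfloor wn\rfloor$ and $n-\lfloor wn\rfloor$ with limiting spectra $\mu_1,\mu_0$. The models with $r_b=c=0$ and $\Sigma_{E_n}=\kappa R_1\oplus R_0$ have the required limits.
\end{proof}

\begin{corollary}[No other moment survives]
Let $f$ be continuous and not affine on $(0,\infty)$, and let $\kappa>1$. Along some regular causal sequence with variance ratio $\kappa$, the statistic $\alpha^Tf(R)\alpha/\|\alpha\|^2-\tau_n(f(R))$ has a nonzero limit.
\end{corollary}
\begin{proof}
Some two point measure $\mu_1$ of mean $1$ has $\int f\,d\mu_1\ne f(1)$. Otherwise the slope $(f(s)-f(1))/(s-1)$ would be the same at any two points on opposite sides of $1$, and $f$ would be affine. Use the two block model above with $\mu_0=\delta_1$ and $w=1/2$. The limit is $\frac{\kappa-1}{2(\kappa+1)}\big(\int f\,d\mu_1-f(1)\big)$.
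\end{proof}

\begin{remark}
For $f(s)=1/s$ this limit is positive. The test of \cite{js18} compares the same statistic with a null distribution of width $O(n^{-1/2})$. On standardized data from this unconfounded model, it reports a confounder with probability tending to one.
\end{remark}

We now ask whether some valid spectral test can detect more than the first moment does.

\section{Standardized spectral measures in confounding cases}
\subsection{The critical radius}
In this section $r_a,r_b,c,\sigma$ denote the limits of the scalars, and $\theta=r_b^2$. For positive definite $\Sigma$ put
\[
p(\Sigma)=\tau_n(\Sigma^{-1}),\qquad q(\Sigma)=\tau_n(\diag(\Sigma)\Sigma^{-2}).
\]

\begin{assumption}\label{ass}
The sequence of models is regular and confounded, and the limits $p=\lim p(\Sigma_{E_n})$ and $q=\lim q(\Sigma_{E_n})$ exist. We write $\theta^*=(q-p)/p^2$.
\end{assumption}
If $\Sigma_{E_n}$ has constant diagonal and limiting spectrum $\mu$, then $\theta^*=\theta_{\rm LC}(\mu)$.

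\begin{definition}[Equivalent sequences]
Two regular sequences are equivalent if their scalars have the same limits and their noise covariances differ by matrices of rank $o(n)$.
\end{definition}
Equivalent sequences have the same limiting noise spectrum whenever one of them has a limit. The asymptotic theory of \cite{js17,lc} does not distinguish them. They also have the same $p$ and $q$. Indeed, for matrices with eigenvalues in a fixed compact subset of $(0,\infty)$,
\begin{equation}\label{eq:lip}
|p(\Sigma')-p(\Sigma)|+|q(\Sigma')-q(\Sigma)|\le C\|\Sigma'-\Sigma\|_*/n.
\end{equation}
This follows from $\Sigma'^{-1}-\Sigma^{-1}=\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}$ and $\|\diag(A)\|_*\le\|A\|_*$.

The next lemma adapts the computation behind Theorem 2 of \cite{lc} to standardized data.

\begin{lemma}[Deviation of the confounding part]\label{lem:dev}
Let $\Sigma_0$ have eigenvalues in $[1/K,K]$, let $0<\vartheta\le K$, and let $b$ be $\sqrt\vartheta g$ or $\sqrt\vartheta g/\|g\|$. Put $\Sigma=\Sigma_0+bb^T$, $v=\Sigma^{-1}b$, $p_0=p(\Sigma_0)$ and $q_0=q(\Sigma_0)$. Uniformly in $\Sigma_0$ and $\vartheta$,
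\[
b^T\Sigma_0^{-1}b=\vartheta p_0+o_P(1),\qquad
v^T(\Sigma-\diag\Sigma)v=\frac{\vartheta(p_0+\vartheta p_0^2-q_0)}{(1+\vartheta p_0)^2}+o_P(1).
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:tools}(a). Let $\beta=b^T\Sigma_0^{-1}b$. The Sherman--Morrison formula gives $v=\Sigma_0^{-1}b/(1+\beta)$, and so $v^T\Sigma v=\beta/(1+\beta)$. Since $\|\diag\Sigma-\diag\Sigma_0\|=\max_ib_i^2=o_P(1)$, Lemma \ref{lem:tools}(a) also gives $v^T\diag(\Sigma)v=\vartheta q_0/(1+\vartheta p_0)^2+o_P(1)$. Subtracting proves the second claim.
\end{proof}

\subsection{Core lemmas}
The lower bound passes through an intermediate law in which $\xi$ is a multiple of a Gaussian vector. Lemmas \ref{lem:proj} and \ref{lem:imit} show that causal models can imitate any such law whose first moment deviation is centered. Lemma \ref{lem:decoy} shows that confounded models at the critical radius can produce such a law.

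\begin{lemma}[An exact random projection]\label{lem:proj}
Let $J$ be symmetric with eigenvalues in $(0,1)$ and integer trace $k$. Put
\[
A=J^{-1}-I,\qquad J_u=(I+e^uA)^{-1},\qquad \Lambda(u)=\log\det(I+e^uA)-(n-k)u.
\]
Let $U$ have density proportional to $e^{-\Lambda(u)/2}$ on $\mathbb R$. Given $U$, let $x\sim N(0,J_U)$. Independently, draw $w_1,\dots,w_{k-1}$ i.i.d.\ from $N(0,A^{-1})$. Let $P$ be the orthogonal projection onto the span of $x,w_1,\dots,w_{k-1}$. Then the conditional law of $x$ given $P$ is $N(0,P)$.
\end{lemma}
\begin{proof}
Since $0<k<n$, the function $\Lambda$ grows linearly at both ends, so $U$ is well defined. The density of $x$ is proportional to
\[
e^{-\|x\|^2/2}\int_{\mathbb R} e^{(n-k)u/2}\exp\big(-\tfrac12e^ux^TAx\big)\,du\ \propto\ e^{-\|x\|^2/2}(x^TAx)^{-(n-k)/2}.
\]
Let $\mathbb P_0$ be the law under which all $k$ vectors are i.i.d.\ $N(0,A^{-1})$. With respect to $\mathbb P_0$, the actual law has density proportional to
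\[
L(x)=e^{-\|x\|^2/2}(x^TAx)^{-(n-k)/2}e^{x^TAx/2}.
\]
Under $\mathbb P_0$ the vectors $y=A^{1/2}x$ and $A^{1/2}w_i$ are standard normal. Given their span, $y$ has a uniform direction in that span and an independent $\chi_n$ length. Its density on the span is thus proportional to $\|y\|^{n-k}e^{-\|y\|^2/2}$. Hence, under $\mathbb P_0$ and given $P$, the density of $x$ on the range of $P$ is proportional to $(x^TAx)^{(n-k)/2}e^{-x^TAx/2}$. Multiplying by $L(x)$ leaves $e^{-\|x\|^2/2}$.
\end{proof}

Call a pair $(B,H)$ of symmetric $n\times n$ matrices \emph{$K$-admissible} if
\begin{equation}\label{eq:adm}
\begin{gathered}
\|B\|\le K,\qquad \tr B=0,\qquad \tau_n(B^2)\ge1/K,\\
K^{-1}I\preceq H\preceq KI,\qquad |\tr(HB)|\le n^{1/4}.
\end{gathered}
\end{equation}
In the application, $B$ will be $R-I$.

\begin{lemma}[Imitation with two variances]\label{lem:imit}
Fix $K\ge1$, $\epsilon>0$ and a positive random variable $\Omega$ with a density. There is a constant $\kappa$ such that the following holds for all large $n$. For every $K$-admissible pair $(B,H)$ there are numbers $d_0,d_1\in[1/\kappa,\kappa]$ and a random orthogonal projection $P'$ with $\tr(P'B)=0$ such that
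\[
\TV\big(\Omega H^{1/2}g,\ \Omega\,\Theta^{1/2}g\big)\le\epsilon,\qquad \Theta=d_0(I-P')+d_1P'.
\]
Here $\Omega$, $g$ and $P'$ are independent.
\end{lemma}
\begin{proof}
Fix $0<\delta\le1/(4K^3)$. Constants $C$ depend only on $K$. The symbols $O$, $O_P$ and $o$ may also depend on $\delta$ and $\Omega$, but they are uniform over admissible pairs. Put
\[
k=\lfloor\delta n\rfloor,\qquad t=\frac{k+\delta^2n}{\tr H},\qquad J=tH-\delta^2I.
\]
Then $\tr J=k$. For large $n$ we have $\delta/(2K)\le t\le2K\delta$, and so
\[
\frac{\delta}{4K^2}I\preceq J\preceq2K^2\delta I\preceq\tfrac12I.
\]
Take $U,x,w_i,P$ from Lemma \ref{lem:proj}, independent of $(\Omega,g)$. The condition number of $A^{-1}$ is at most $C$. Rescaling the $w_i$ does not change $P$, so we may assume that their covariance is $\Gamma/n$ with $I\preceq\Gamma\preceq CI$.

If $j_i$ are the eigenvalues of $J$, those of $J_u$ are
\[
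j_i(u)=\frac{j_i}{j_i+e^u(1-j_i)},\qquad\text{with}\qquad j_i'(u)=-j_i(u)(1-j_i(u)).
\]
Thus $\Lambda'(u)=k-\tr J_u$ and $\Lambda''(u)=\sum_ij_i(u)(1-j_i(u))$. It follows that $\Lambda'(0)=0$, $\Lambda''(0)\ge k/2$ and $|\Lambda'''|\le\Lambda''$. Therefore
\[
u\Lambda'(u)\ge\frac k2|u|(1-e^{-|u|})\ge\frac k2\,\frac{u^2}{1+|u|}.
\]
Integration by parts now gives
\[
\frac k2\,\E U^2\le\E\big[U(1+|U|)\Lambda'(U)\big]=2+4\E|U|\le4+2\E U^2.
\]
For $k\ge8$ we conclude that
\begin{equation}\label{eq:U}
\E U^2\le16/k.
\end{equation}

\emph{Step 1: $P$ gives nearly the right law.} By Lemma \ref{lem:proj}, the vectors $(\delta^2I+P)^{1/2}g$ and $(\delta^2I+J_U)^{1/2}g$ both have the law of $x/\sqrt n+\delta g$. We have
\[
e^uj_i(u)-j_i=\frac{j_i^2(e^u-1)}{j_i+e^u(1-j_i)}.
\]
Hence $\|e^u(\delta^2I+J_u)-tH\|\le C\delta^2|u|$ for $|u|\le1$. Since $\|(tH)^{-1}\|\le C/\delta$, Lemma \ref{lem:tools}(c) bounds the distance between $N(0,\delta^2I+J_u)$ and $N(0,e^{-u}tH)$ by $C\delta\sqrt n\,|u|$. By \eqref{eq:U}, averaging over $U$ gives a distance of at most $C\sqrt\delta+o(1)$. Also $\TV(\Omega e^{-U/2},\Omega)=o(1)$, by \eqref{eq:U} and continuity of translation in $L^1$ for the density of $\log\Omega$. Together these give
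\begin{equation}\label{eq:step1}
\TV\big(\Omega H^{1/2}g,\ \Omega\,t^{-1/2}(\delta^2I+P)^{1/2}g\big)\le C\sqrt\delta+o(1).
\end{equation}

\emph{Step 2: $P$ nearly satisfies the trace constraint.} Lemma \ref{lem:proj} gives $\E P=\E xx^T=\E J_U$. Since $|j_i''|\le1$, Taylor's theorem yields
\[
\|\E P-J+J(I-J)\,\E U\|\le\E U^2.
\]
Both $\E P$ and $J$ have trace $k$, so taking traces gives $\frac k2|\E U|\le n\,\E U^2$. Thus $\|\E P-J\|=O(1/n)$, and
\[
\E\tr(PB)=t\tr(HB)+O(1)=O(n^{1/4}).
\]

For the variance, let $P_w$ project onto the span of the $w_i$ alone. Then $P-P_w$ is a projection of rank one, so $|\tr(PB)-\tr(P_wB)|\le K$. Condition on all $w_l$ with $l\ne i$, and let $y$ be the component of $w_i$ orthogonal to them. Up to a constant, $\tr(P_wB)$ equals $\rho=y^TBy/\|y\|^2$. Let $m_B$ and $m_I$ be the conditional means of $y^TBy$ and $\|y\|^2$. Then
\[
m_I\rho-m_B=(y^TBy-m_B)-\rho\,(\|y\|^2-m_I).
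\]
Here $m_I\ge1/2$ and $|\rho|\le K$. By Lemma \ref{lem:tools}(a), the conditional variance of $\rho$ is at most $C/n$. The Efron--Stein inequality gives $\Var\tr(P_wB)\le C$. Consequently
\begin{equation}\label{eq:step2}
\tr(PB)=O_P(n^{1/4}).
\end{equation}

\emph{Step 3: $P$ is far from commuting with $B$.} Let $Q_i$ project onto the orthogonal complement of $x$ and the $w_l$ with $l\ne i$. It is independent of $w_i$, and
\[
\|(I-P)Bw_i\|^2=\min_{\lambda\in\mathbb R}\|Q_i(B-\lambda I)w_i\|^2.
\]
The expression under the minimum is a quadratic polynomial in $\lambda$. Given $Q_i$, its mean is at least
\[
\frac{\|B-\lambda I\|_F^2-k\|B-\lambda I\|^2}{n}\ \ge\ \frac1K+\lambda^2-2\delta(K^2+\lambda^2)\ \ge\ \frac{1+\lambda^2}{2K}.
\]
Each of its three coefficients has conditional variance at most $C/n$. With probability at least $1-C/n$, all three lie within $1/(8K)$ of their conditional means, and then the minimum is at least $1/(4K)$. By Markov's inequality this happens for at least $k/2$ indices $i$, with probability $1-o(1)$.

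The matrix $W=(w_1,\dots,w_{k-1})$ satisfies $PW=W$. By Lemma \ref{lem:tools}(d), $\|W\|\le C$ with probability $1-o(1)$. So, with probability $1-o(1)$, the commutator $N=BP-PB$ satisfies
\begin{equation}\label{eq:step3}
\|N\|_F^2=2\|(I-P)BP\|_F^2\ge\frac{2\|(I-P)BW\|_F^2}{\|W\|^2}\ge\frac kC.
\end{equation}

\emph{Step 4: a small rotation makes the constraint exact.} The matrix $N$ is antisymmetric, so $P(h)=e^{hN}Pe^{-hN}$ is an orthogonal projection. Let $f(h)=\tr(P(h)B)$. With $[\cdot,\cdot]$ denoting the commutator,
\[
f'(0)=\|N\|_F^2,\qquad |f''(h)|=\big|\tr\big([N,P(h)]\,[B,N]\big)\big|\le4K\|N\|_F^2.
\]
Thus $f'\ge\|N\|_F^2/2$ on $|h|\le1/(8K)$. By \eqref{eq:step2} and \eqref{eq:step3}, with probability $1-o(1)$ the function $f$ has a unique root $h_0$ in this interval, and $|h_0|\le2|f(0)|/\|N\|_F^2$. Set $P'=P(h_0)$ on this event and $P'=0$ otherwise. Then $\tr(P'B)=0$ always. On the event,
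\[
\|P'-P\|_F\le2|h_0|\,\|N\|_F=O_P(n^{-1/4}).
\]
By Lemma \ref{lem:tools}(c), replacing $P$ by $P'$ in \eqref{eq:step1} costs $o(1)$. Take $d_0=\delta^2/t$, $d_1=(1+\delta^2)/t$ and $\kappa=4K/\delta$. Choosing $\delta$ with $C\sqrt\delta\le\epsilon/2$ completes the proof.
\end{proof}

On the confounded side, we add to $E_n$ a few latent factors that do not enter the equation for $Y$. Their loadings are exchangeable with $b$, so $\Sigma_{X_n}$ does not reveal which combination of the factors is the confounder.

\begin{lemma}[Hiding the confounder among harmless factors]\label{lem:decoy}
Let Assumption \ref{ass} hold with $\theta=\theta^*$. There is a constant $C$ such that, for every small $\epsilon>0$, there are random models $(\Sigma'_{E_n},r_a',r_b',c',\sigma')$ with the following properties as $n\to\infty$.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, the matrix $\Sigma'_{E_n}-\Sigma_{E_n}$ is positive semidefinite, has rank at most $\epsilon n$ and has norm at most $C$, and the four scalars are within $C\sqrt\epsilon$ of $r_a,r_b,c,\sigma$.
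\item[(ii)] Under the mixture of these models, there is a matrix $H$ determined by $\Sigma_{X_n}$ such that
\[
\TV\big((R,\xi),\ (R,\Omega H^{1/2}g)\big)\le C\sqrt\epsilon+o(1).
\]
In the second pair, $(R,H)$, $\Omega$ and $g$ are independent. The variable $\Omega$ has a density that does not depend on $n$, with compact support in $(0,\infty)$.
\item[(iii)] For some $K=K(\epsilon)$, with probability $1-o(1)$, the pair $(R-I,H)$ is $K$-admissible and $R\succeq K^{-1}I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Constants $C$ depend only on the given sequence. Let $m=\lfloor\epsilon n\rfloor$. Draw independently copies $g_0,\dots,g_m$ of $g$, a vector $z\sim N(0,I_m/m)$, and $V$ uniform on $[0,\sqrt\epsilon]$. Put $G=(g_1,\dots,g_m)$. For a number $\vartheta\in[\theta/2,2\theta]$ to be chosen, set
\[
a=r_ag_0,\quad b=\sqrt\vartheta\,g_1,\quad \Sigma'_{E_n}=\Sigma_{E_n}+\vartheta\sum_{i=2}^mg_ig_i^T,\quad c'=c\|z\|,\quad \sigma'^2=\sigma^2+V.
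\]
Let $r_a'=\|a\|$ and $r_b'=\|b\|$. Given $(\Sigma'_{E_n},r_a',r_b',c',\sigma')$, the vectors $a,b$ are independent and uniform on their spheres. This is therefore a mixture of models. The predictor covariance is $\Sigma=\Sigma_{E_n}+\vartheta GG^T$, and $S=\diag\Sigma$.

\emph{Step 1: choice of $\vartheta$.} Define
\[
\Psi=\vartheta\tr\big(G^T\Sigma^{-1}(\Sigma-S)\Sigma^{-1}G\big).
\]
The columns of $G$ are exchangeable, so $\E\Psi/m=\E[v^T(\Sigma-S)v]$ with $v=\Sigma^{-1}b$. With probability $1-o(1)$ the matrix $(g_2,\dots,g_m)$ has norm at most $3$. On that event $\|\Sigma'_{E_n}-\Sigma_{E_n}\|_*\le C\epsilon n$. Condition on $g_2,\dots,g_m$, and apply Lemma \ref{lem:dev} and \eqref{eq:lip}. The bound $|v^T(\Sigma-S)v|\le C(1+\|G\|)^4$ gives uniform integrability. Since $q-p=\theta p^2$, we obtain
\[
\Big|\frac{\E\Psi}{m}-\frac{\vartheta p^2(\vartheta-\theta)}{(1+\vartheta p)^2}\Big|\le C\epsilon+o(1),
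\]
uniformly in $\vartheta\in[\theta/2,2\theta]$. For a large constant $C_1$, small $\epsilon$ and large $n$, the mean $\E\Psi$ thus has opposite signs at $\vartheta=\theta\pm C_1\epsilon$. It is continuous in $\vartheta$. We fix a deterministic $\vartheta=\vartheta_n$ between these two points with $\E\Psi=0$. Property (i) now follows from Lemma \ref{lem:tools}(a) and (d).

The function $\Psi/\vartheta$ is the trace of a product of five factors. Each has operator norm at most $C(1+\|G\|)^2$. The derivative of each in a direction $\dot G$ has Frobenius norm at most $C(1+\|G\|)\|\dot G\|_F$. Hence $\|\nabla\Psi\|_F\le C\sqrt n(1+\|G\|)^9$, and Lemma \ref{lem:tools}(d) gives
\begin{equation}\label{eq:Psi}
\E\Psi^2=\Var\Psi\le C.
\end{equation}

\emph{Step 2: the Gaussian form.} The law of $G$ is invariant under right multiplication by orthogonal matrices. So $(GG^T,\|z\|g_1)$ and $(GG^T,Gz)$ have the same law. Therefore $(\Sigma,\tilde a)$ has the law of
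\[
\big(\Sigma,\ r_ag_0+c\sqrt\vartheta\,\Sigma^{-1}Gz\big).
\]
It follows that, given $\Sigma$, the vector $S^{1/2}\tilde a$ has exactly the law $N(0,H/n)$, where
\[
H=r_a^2S+\frac nm\,c^2\vartheta\,S^{1/2}\Sigma^{-1}GG^T\Sigma^{-1}S^{1/2}.
\]
Define $\Omega>0$ by $\Omega^{-2}=\sigma^2+V+c^2/(1+\theta p)$. By \eqref{eq:xi}, the difference $\omega-\Omega^{-2}$ does not depend on $V$. By Lemma \ref{lem:dev} and \eqref{eq:lip}, it is at most $C\epsilon$ in absolute value with probability $1-o(1)$. Given everything except $V$, both $\omega$ and $\Omega^{-2}$ are uniform on intervals of length $\sqrt\epsilon$. Replacing one by the other thus costs at most $C\sqrt\epsilon+o(1)$ in total variation. This proves (ii).

\emph{Step 3: admissibility.} The matrix $R-I$ has zero diagonal. So $\tr(R-I)=0$, and by \eqref{eq:Psi},
\[
\tr(H(R-I))=\frac nm\,c^2\Psi=O_P(1).
\]
On the event $\|G\|\le3$, the eigenvalues of $R$ and $H$ lie in a compact subset of $(0,\infty)$ that does not depend on $n$. Finally,
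\[
\tau_n\big((\diag\Sigma_{E_n}-\Sigma_{E_n})\Sigma_{E_n}^{-2}\big)\to q-p=\theta p^2>0.
\]
By the Cauchy--Schwarz inequality, the off-diagonal part of $\Sigma_{E_n}$ has Frobenius norm at least $\sqrt n/C$. On the same event $\|\vartheta GG^T\|_F\le C\sqrt{\epsilon n}$. For small $\epsilon$ this gives $\tau_n((R-I)^2)\ge1/C$, and (iii) follows.
\end{proof}

\subsection{Optimality of the first moment}
We can now join the two sides.

\begin{theorem}[No spectral test improves on the first moment]\label{thm:main}
Let a sequence of models satisfy Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] If $r_b^2\ne\theta^*$, then along every equivalent sequence the first moment test reports a confounder with probability tending to one.
\item[(b)] If $r_b^2=\theta^*$, then for every spectral test of level $\eta$ there is an equivalent sequence along which $\limsup\E T_n\le\eta$.
\end{enumerate}
\end{theorem}
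\begin{proof}
(a) Write $\tilde a=a+cv+o(1)$ with $v=\Sigma_{X_n}^{-1}b$. We have $\D_n\Var Y=|\tilde a^T(\Sigma_{X_n}-S)\tilde a|$. The terms involving $a$ are $O_P(n^{-1/2})$, because $a$ is independent of $b$ and $\Sigma_{X_n}-S$ is bounded with trace zero. Lemma \ref{lem:dev} gives
\begin{equation}\label{eq:limit}
\D_n\Var Y\ \to\ \frac{c^2\theta p^2\,|\theta-\theta^*|}{(1+\theta p)^2}\qquad\text{in probability.}
\end{equation}
The limit is positive and $\Var Y$ is bounded. By \eqref{eq:lip}, the same holds for every equivalent sequence.

(b) Fix a small $\epsilon$, and take the mixture of Lemma \ref{lem:decoy}, with its $K$ and $\Omega$. Condition on a pair $(R,H)$ satisfying (iii). Lemma \ref{lem:imit} with $B=R-I$ gives
\begin{equation}\label{eq:compare}
\E\,T_n(R,\Omega H^{1/2}g)\le\E\,T_n(R,\Omega\,\Theta^{1/2}g)+\epsilon.
\end{equation}
We claim that the expectation on the right is an average of false alarm probabilities.

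Fix $P'$. Both $\tr(P'(R-I))$ and $\tr((I-P')(R-I))$ vanish. Apply Lemma \ref{lem:tools}(b) to the range and to the kernel of $P'$, and let $O$ have the resulting vectors as columns. Then $R^\circ=O^TRO$ has unit diagonal, and $S^\circ=O^T\Theta O$ is diagonal with entries $d_0$ and $d_1$. Consider \eqref{eq:X} and \eqref{eq:Y} with no confounder and with
\[
\Sigma^\circ_{E_n}=(S^\circ)^{1/2}R^\circ(S^\circ)^{1/2},\qquad a^\circ=O^Tg,\qquad \sigma^\circ=1/\Omega.
\]
Given $P'$, $\Omega$ and $\|g\|$, this is a causal model. Its correlation matrix is $O^TRO$, and its vector $\xi$ is
\[
\Omega(S^\circ)^{1/2}O^Tg=O^T\,\Omega\,\Theta^{1/2}g.
\]
A spectral test is invariant under $O$, so the claim follows.

Outside an event of probability $o(1)$, the eigenvalues of $\Sigma^\circ_{E_n}$, the radius $\|g\|$ and the noise level $1/\Omega$ all lie in one compact subset of $(0,\infty)$. This set depends on $\epsilon$, but not on $n$ or $(R,H)$. Let $\eta_n$ be the supremum of $\E T_n$ over the models with $r_b=c=0$ that obey these bounds. Then $\limsup\eta_n\le\eta$. Otherwise we could pick a subsequence of violating models with convergent scalars and extend it to a regular causal sequence, contradicting the level.

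Combining this with \eqref{eq:compare}, (ii) and (iii), the probability of reporting a confounder under the confounded mixture is at most $\eta+\epsilon+C\sqrt\epsilon+o(1)$. So for all large $n$, some deterministic model obeys the bounds in (i) and has
\[
\E T_n\le\eta+2\epsilon+C\sqrt\epsilon.
\]
Now let $\epsilon=\epsilon_n$ tend to zero slowly enough. The constant $C$ in (i) does not depend on $\epsilon$. The selected models therefore form a regular sequence, equivalent to the given one, with $\limsup\E T_n\le\eta$.
\end{proof}

\begin{remark}
Two features of the proof deserve mention.
\begin{enumerate}
\item The confounding in part (b) is not weak. Along every equivalent sequence, the bias $\|\tilde a-a\|$ stays bounded away from zero. Since $\theta^*$ does not involve $c$, this bias can be as large as we like.
\item The imitating causal models are simple. Their predictors have only two distinct variances. For each accuracy $\epsilon$, their condition number is bounded in $n$.
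\end{enumerate}
\end{remark}

\subsection{Identifiability of confounding}
The critical value $\theta^*$ depends on the eigenvectors of $\Sigma_{E_n}$. In \cite{lc}, identifiability is expressed through the limiting noise spectrum alone. We now give the corresponding statement for standardized data.

\subsubsection*{An exact threshold for every noise spectrum}
Let $\mu$ be a probability measure with compact support in $(0,\infty)$. Define
\[
\bar q(\mu)=\sup\sum_lw_l\,M_1(\mu_l)M_{-2}(\mu_l),\qquad
\bar\theta(\mu)=\frac{\bar q(\mu)-M_{-1}(\mu)}{M_{-1}(\mu)^2}.
\]
The supremum runs over all representations $\mu=\sum_lw_l\mu_l$ as a finite mixture of probability measures. The trivial representation shows that $\bar\theta(\mu)\ge\theta_{\rm LC}(\mu)$. By Jensen's inequality, $\theta_{\rm LC}(\mu)>0$ unless $\mu$ is a point mass.

\begin{theorem}[Detection threshold]\label{thm:threshold}
Fix limits $r_a,r_b,\sigma>0$ and $c\ne0$. Let $\mathcal A$ be the class of regular sequences with these limits and with $\mu^\tau_{\Sigma_{E_n}}\to\mu$ weakly.
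\begin{enumerate}
\item[(a)] If $r_b^2>\bar\theta(\mu)$, the first moment test detects the confounder with probability tending to one along every sequence in $\mathcal A$.
\item[(b)] If $r_b^2\le\bar\theta(\mu)$, every spectral test of level $\eta$ has $\limsup\E T_n\le\eta$ along some sequence in $\mathcal A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every sequence in $\mathcal A$ has $p=M_{-1}(\mu)$. The measures $\mu_i=\mu_{\Sigma_{E_n},e_i}$ average to $\mu^\tau_{\Sigma_{E_n}}$, and
\[
q(\Sigma_{E_n})=\frac1n\sum_iM_1(\mu_i)M_{-2}(\mu_i).
\]
Take a coupling of $\mu^\tau_{\Sigma_{E_n}}$ and $\mu$ with mean displacement $o(1)$, and apply its transition kernel to each $\mu_i$. This produces a representation of $\mu$. It changes the sum by $o(1)$, since $s$ and $s^{-2}$ are bounded and Lipschitz on the relevant interval. Hence $\limsup q(\Sigma_{E_n})\le\bar q(\mu)$. Part (a) follows from \eqref{eq:limit}, applied along subsequences on which $q(\Sigma_{E_n})$ converges.

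For (b), take any representation of $\mu$. By Lemma \ref{lem:tools}(b) there are block diagonal matrices whose $l$th block has size $w_ln+O(1)$, constant diagonal and limiting spectrum $\mu_l$. Their eigenvalues can be taken in the convex hull of the support of $\mu$. For these matrices, $q(\Sigma_{E_n})\to\sum_lw_lM_1(\mu_l)M_{-2}(\mu_l)$. Improving the representation slowly with $n$, we obtain a sequence in $\mathcal A$ with $q=\bar q(\mu)$.

Rotate the eigenbasis of each matrix continuously into the coordinate basis. The spectrum stays fixed, while $q(\Sigma_{E_n})$ moves continuously to $p(\Sigma_{E_n})$. So every value in $[p,\bar q(\mu)]$ is the limit $q$ of some sequence in $\mathcal A$. By hypothesis, $p+r_b^2p^2$ is such a value, and the corresponding sequence has $\theta^*=r_b^2$. Theorem \ref{thm:main}(b) finishes the proof, because $\mathcal A$ is closed under equivalence.
\end{proof}

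\subsubsection*{Noise with correlated pairs}
The next example shows that the loss is caused by standardization, and not merely by the freedom to pass to an equivalent sequence. Let $\Sigma_{E_n}$ consist of diagonal blocks $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ with $0<\rho<1$, and one extra entry $1$ if $n$ is odd. Then
\[
p=\frac1{1-\rho^2},\qquad q=\frac{1+\rho^2}{(1-\rho^2)^2},\qquad \theta^*=2\rho^2.
\]
Take $\theta=2\rho^2$, so that Theorem \ref{thm:main}(b) applies. Along every equivalent sequence, the Sherman--Morrison formula and Lemma \ref{lem:tools}(a) give, for $v=\Sigma_{X_n}^{-1}b$,
\[
\|v\|^2\to\frac{\theta}{1+\rho^2},\qquad v^T\Sigma_{X_n}^3v=b^T\Sigma_{X_n}b\to\theta(1+2\rho^2),\qquad \tau_n(\Sigma_{X_n}^3)\to1+3\rho^2.
\]
The terms involving $a$ vanish in the limit as before. The third moment deviation of the unscaled data therefore satisfies
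\[
\tilde a^T\Sigma_{X_n}^3\tilde a-\|\tilde a\|^2\tau_n(\Sigma_{X_n}^3)\ \to\ \frac{4c^2\rho^6}{1+\rho^2}>0
\]
in probability. Along regular causal sequences it is $O_P(n^{-1/2})$. On unscaled data, the third moment thus detects this confounder along all equivalent sequences. On standardized data, no spectral test does.

\section{Methodology}
The results suggest a simple rule. If the data have to be standardized and a spectral method is wanted, one should use the first moment. Theorem \ref{thm:valid} gives a threshold with a guaranteed false alarm probability. The relevant dimension in that bound is $(\tr S)^2/\tr(S^2)$, which can be much smaller than $n$.

The scope of the lower bound is as follows.
\begin{enumerate}
\item It is stated for population quantities. It also covers Gaussian samples of any size, scaled by the true standard deviations, and any procedure that is invariant under rotations of the scaled predictors. The rejection probability of such a procedure depends only on $(\mu_R^\tau,\mu_{R,\alpha})$, so it is itself a spectral test. We have not treated scaling by estimated standard deviations.
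\item It assumes that the tester has no fixed bound on the ratio of the original variances. With such a bound $\kappa$, Theorem \ref{thm:range} gives the one further constraint on the limiting measures.
\item It does not cover tests that use the discarded variances or the coordinates of the eigenvectors of $R$. Any improvement at the critical radius has to use information of this kind, or stronger assumptions.
\end{enumerate}

\section{Conclusions}
The first moment test was proposed as a simplification of spectral pattern matching. On standardized data the simplification loses nothing asymptotically. The first moment is the only moment comparison that stays valid, and a confounder that it misses cannot be detected by any spectral test along all equivalent sequences. The comparison here concerns consistency. It remains open whether the first moment also has the best power when $r_b^2$ is within order $n^{-1/2}$ of the critical value, and what the exact detection region is when a bound on the variance ratio is known.

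\end{document}
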